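# Exact Multiscale Inference Over All Intervals in Nearly Linear Time, With a Quadratic Barrier for Local Rank Tests

Claude

*Autonomous unpublished manuscript*

Multiscale tests for local increases of a density, a hazard rate, or a regression function involve about $n^2/2$ intervals. The usual way to speed them up is to discard most of these intervals. We ask whether this is necessary for three local statistics: the spacings statistic of Dümbgen and Walther, the sign statistic of Gijbels and Heckman, and the Wilcoxon statistic of Dümbgen. For the traditional, additive, and block calibrations we give an algorithm that finds exactly the minimal significant intervals among all intervals. For every dataset without ties, its expected running time is $O(n\log^4 n)$ if the critical values are raised by a common amount drawn uniformly from $[0,1/\log n]$. The same bound holds with unperturbed critical values under the null distribution and under broad classes of alternatives. For the two rank statistics some randomness is needed: with fixed critical values and worst-case data, deciding whether the one-sided test rejects requires time $n^{2-o(1)}$ unless the strong exponential time hypothesis fails.

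**Key Words:** Block criterion; Kendall's tau; Minimal interval; Orthogonal vectors; Smoothed analysis.

## 1. INTRODUCTION

A multiscale test compares a local statistic on each interval of the data with a critical value that may depend on the length of the interval. The intervals on which the critical value is exceeded yield simultaneous confidence statements. Tests of this kind for local monotonicity were constructed by Dümbgen and Spokoiny (2001) in white noise, by Dümbgen (2002) in regression, by Gijbels and Heckman (2004) for a hazard rate, and by Dümbgen and Walther (2008) for a density. Evaluating the last three directly takes of the order $n^2$ steps.

Rufibach and Walther (2010) treated these three problems together. They introduced the block criterion for calibrating the scales. They also introduced a collection $\mathcal I_{app}$ of $O(n\log n)$ intervals, in which intervals with about $m$ observations have their endpoints on a grid with spacing of order $\sqrt m$. After their Theorem 3 they observed that the use of all intervals gives a sharper power statement but sacrifices the fast computation. This article examines that trade-off. *Is the test that uses all intervals really expensive to compute?*

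Sparse collections have become the standard route to fast multiscale inference, and they often retain asymptotic optimality. See Arias-Castro, Donoho, and Huo (2005), Walther (2010), Sharpnack and Arias-Castro (2016), Walther and Perry (2022), Köhne and Mies (2025), and the review by Walther (2022). They compute a different test, however, whose power needs its own analysis.

The closest exact results that we know concern simpler statistics. Bernholt, Eisenbrand, and Hofmeister (2009) used planar convex hulls to maximize, in linear time, a quasiconvex function of the length of an interval and the sum of its observations. Neill and Moore (2004) accelerated spatial scans by branch and bound. None of our three statistics is a function of the length and the sum. For the rank statistics there is a further obstacle. Duraj et al. (2020) showed that counting the inversions in only $n$ prescribed intervals is equivalent to counting the triangles through each edge of a graph with $n$ edges, and no nearly linear algorithm is known for that problem.

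Our main result is that the full test can nevertheless be carried out exactly in nearly linear expected time. A small random shift of the critical values suffices for every dataset, and under standard statistical models no shift is needed. We complement this with a conditional quadratic lower bound for the rank statistics when neither source of randomness is present. The upper bound is in the spirit of smoothed analysis (Spielman and Teng 2004), with only one number perturbed. As in the work of Beier and Vöcking (2006), the precision of the computation is raised only when a comparison is close.

Section 2 defines the statistics. Section 3 describes the algorithm, Section 4 treats random data, and Section 5 gives the lower bound. Conclusions and remarks are in Sections 6 and 7, and the proofs are in the Appendix.

## 2. THE LOCAL STATISTICS AND THEIR CALIBRATION

We identify an interval with a set of indices $[j,k]=\{j,\dots,k\}\subset[1,n]$ of length $\ell=k-j+1\ge3$. Each local statistic has the form $Z_{jk}=S_{jk}/\sigma(\ell)$.

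The *density statistic* is based on order statistics $x_1<\dots<x_n$:

$$S_{jk}=\sum_{i=j+1}^{k-1}\Big(2\,\frac{x_i-x_j}{x_k-x_j}-1\Big),\qquad \sigma^2(\ell)=\frac{\ell-2}{3}.\tag{2.1}$$

The two *rank statistics* are based on distinct numbers $y_1,\dots,y_n$:

$$S_{jk}=\sum_{j\le a<b\le k}(b-a)^r\,\mathrm{sign}(y_b-y_a),\qquad r\in\{0,1\}.\tag{2.2}$$

For $r=0$ we set $\sigma^2(\ell)=\ell(\ell-1)(2\ell+5)/18$. This is Kendall's statistic, and it is the statistic of Gijbels and Heckman when the $-y_i$ are the normalized spacings. For $r=1$ we set $\sigma^2(\ell)=\ell^2(\ell+1)^2(\ell-1)/36$, which gives Dümbgen's statistic with Wilcoxon scores.

Let $c(\ell)$ be the critical value for length $\ell$. We call the calibration *regular* if, for a fixed constant $C_0$, the tested lengths can be partitioned into at most $C_0\log n$ blocks of consecutive integers with two properties. A block with smallest element $m$ lies in $[m,2m]$, and on each block $c$ extends to a twice continuously differentiable function with

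$$|c(\ell)|+\ell\,|c'(\ell)|+\ell^2|c''(\ell)|\le C_0\log n.\tag{2.3}$$

All three statistics have sub-Gaussian null tails, so at a fixed level the usual critical values are $O(\sqrt{\log n})$. Hence the following calibrations are regular: the traditional one, $c(\ell)=\kappa_n$; the additive one, $c(\ell)=\kappa_n+\sqrt{2\log(en/\ell)}$; and the block criterion, for which $c$ is constant on each block. Remark 1 covers Dümbgen's variant of the additive term.

For a shift $\kappa$ define

$$\mathcal D(\kappa):=\{[j,k]:\ \ell\text{ is a tested length and }Z_{jk}>c(\ell)+\kappa\}.$$

The original test reports an increase on each interval in $\mathcal D(0)$. Decreases are found by reflecting the data. An interval of $\mathcal D(\kappa)$ is *minimal* if it contains no other one. There are at most $n$ minimal intervals, and they imply all the other confidence statements. Our task is to list them. Arithmetic operations, comparisons, and evaluations of $c$ and $\sigma$ count as one step each.

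## 3. A FAST EXACT ALGORITHM

The pairs $(j,k)$ that belong to one block form a strip in the plane. We partition this strip into maximal dyadic squares, called *tiles*. On a tile with side $h$ write

$$(j,k)=(j_0-u,\ k_0+v),\qquad 0\le u,v<h.$$

Inclusion of intervals is then the coordinatewise order on $(u,v)$. Put

$$R(u,v):=Z_{jk}-c(\ell),\qquad M(u,v):=\max_{u'\le u,\ v'\le v}R(u',v').$$

The minimal points of the upper set $\mathcal U=\{M>\kappa\}$ are the minimal significant intervals of the tile. The algorithm encloses $\mathcal U$ between two upper sets and refines only the *band* between them.

At resolution $d$ the tile is divided into dyadic *cells* with side $d$, indexed by pairs $(p,q)$. A *classifier with tolerance* $\epsilon_d$ gives each cell $Q$ of the band one of three labels. It may use

- "$+$" only if $\max_QR>\kappa$;
- "$-$" only if $\max_QR\le\kappa$;
- "?" only if $d>1$ and $|\max_QR-\kappa|\le\epsilon_d$.

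Classifiers for the three statistics are constructed in Lemmas 2 and 3. Table 1 states the procedure for one tile. The results for all tiles are merged at the end.

**Table 1.** Pseudo-code for one tile with side $h$.

```
IN <- empty set;  OUT <- the whole tile
for d = h, h/2, ..., 1 do
    classify the cells with side d in OUT \ IN
    OUT <- IN together with all cells (p',q') such that p' >= p and
           q' >= q for some cell (p,q) labeled "+" or "?"
    IN  <- IN together with all cells (p',q') such that p' > p and
           q' > q for some cell (p,q) labeled "+"
end for
return the minimal points of OUT
```

**Theorem 1.** *Consider any of the three statistics with a regular calibration. For every dataset without ties and every $|\kappa|\le\log n$, the algorithm returns exactly the minimal intervals of $\mathcal D(\kappa)$. It takes at most $Cn\log^4n+\Phi(\kappa)$ steps, where $\Phi\ge0$ depends on the data and satisfies*

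$$\int\Phi(\kappa)\,d\kappa\le Cn\log^3n.$$

*The constant $C$ depends only on $C_0$. In particular, if $\kappa$ is uniform on $[0,\eta]$ with $0<\eta\le1$, then for every such dataset the expected number of steps is $O(n\log^4n+\eta^{-1}n\log^3n)$.*

A nonnegative shift only removes intervals, so it preserves the finite sample confidence level. The choice $\eta=1/\log n$ gives the bound $O(n\log^4n)$.

The following count, which ignores logarithms, explains the result for the rank statistics. A tile with side of order $m$ has $(m/d)^2$ cells. A cell can be classified with tolerance $d^2/m^{3/2}$, so for a typical $\kappa$ only about $\sqrt m$ cells remain in doubt at each resolution. Exact evaluation along the sides of a cell costs $d$, while evaluation from a summary of the data costs $m/d$. The total is $\sqrt m\,\min(d,m/d)\le m$. Equality holds at $d=\sqrt m$, which is the order of the grid spacing of $\mathcal I_{app}$.

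## 4. RANDOM DATA AND FIXED CRITICAL VALUES

Noise in the data can take over the role of the shift.

**Theorem 2.** *Let the calibration be regular and nonrandom, and let $\kappa=0$. The expected number of steps of the algorithm is $O(n\log^4n)$ in each of the following cases.*

*(a) The statistic is (2.1), and the observations are iid from a density $f$ that is supported on an interval and satisfies $\sup f\le K\inf f$ there.*

*(b) The statistic is (2.2), and $y_i=\mu_i+\varepsilon_i$ with arbitrary numbers $|\mu_i|\le K$. The errors are iid from an absolutely continuous density $\varphi$ with finite Fisher information.*

*The implied constant depends only on $C_0$, $K$, and $\varphi$.*

Part (a) includes the uniform distribution. For (2.2) the algorithm depends only on the ranks, so part (b) covers all iid continuous $y_i$, in particular the normalized spacings of an exponential sample. Thus the null distributions of all three tests are included. No smoothness of $f$ or of the regression function is required.

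## 5. THE WORST CASE FOR THE LOCAL RANK TESTS

In the *orthogonal vectors problem* one is given $\xi_0,\dots,\xi_N,\zeta_0,\dots,\zeta_N\in\{0,1\}^D$ and must decide whether $\langle\xi_i,\zeta_{i'}\rangle=0$ for some $i,i'$. Williams (2005) showed that the strong exponential time hypothesis (SETH) rules out time $O(N^{2-\epsilon})$ for this problem, for every $\epsilon>0$, already when $D\le\log^2N$.

**Theorem 3.** *Consider either rank statistic, with critical values such that $\mathbb P(\mathcal D(0)\neq\emptyset)\le\alpha<1/2$ for iid continuous data. Suppose that for each large $n$ there is an integer $n_0\in[n/4,3n/4]$ such that all lengths in $[3n_0/4,5n_0/4]$ are tested, and on this range*

$$c(\ell)=\kappa_n\qquad\text{or}\qquad c(\ell)=\kappa_n+\sqrt{2\log(\lambda n/\ell)},$$

*where $\lambda\in\{1,e\}$ and $\kappa_n=O(\log n)$. Let $n$ be large, $N=\lfloor n/\log^{11}n\rfloor$, and $D\le\log^2n$. Given $n_0$ and $\kappa_n$, every instance of the orthogonal vectors problem can be transformed in time $n\log^{O(1)}n$ into data $y_1,\dots,y_n$ such that $\mathcal D(0)\ne\emptyset$ if and only if the instance has an orthogonal pair.*

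The traditional and additive calibrations satisfy the condition on $c$. So does the block criterion, with $n_0$ the midpoint of the block of largest lengths.

Thus, under SETH, no algorithm decides for all data in time $O(n^{2-\epsilon})$ whether the one-sided test rejects. This holds even for a single sequence of critical values as in the theorem, provided $n_0$ and $O(\log n)$ digits of $\kappa_n$ can be computed within that time. The exponent 2 is attained by the recursion

$$S_{jk}=S_{j+1,k}+S_{j,k-1}-S_{j+1,k-1}+(k-j)^r\mathrm{sign}(y_k-y_j).$$

The proof constructs data for which $n^{2-o(1)}$ local statistics lie within $n^{-3/2+o(1)}$ of their critical values, while no other interval is significant. The random shift in Theorem 1 makes such a coincidence unlikely.

## 6. CONCLUSIONS

For the three statistics considered here, nearly linear expected time does not require discarding any intervals. It suffices that either the critical values or the data are random in the sense of Theorems 1 and 2. Without such randomness, the one-sided rank tests require essentially quadratic time under SETH.

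These are complexity results. We have not implemented the algorithm or optimized the logarithmic factors, and sparse collections may well be faster at moderate sample sizes. We do not know whether the density statistic admits a nearly linear worst-case algorithm at fixed critical values.

## 7. REMARKS

**Remark 1:** Dümbgen (2002) used the term $\sqrt{2\log(n/\ell)}$, which violates (2.3) near $\ell=n$. Theorems 1 and 2 remain true for it. Treat $\ell=n$ separately and split the other lengths above $n/2$ into blocks $t\le n-\ell<2t$, $t=1,2,4,\dots$. On such a block (A.2) holds with $t^2$ in place of $m^2$. Its tiles have $h\le t$ and total area $O(t^2)$, so the curvature term contributes only $O(t\log^2n)$ to (A.6).

**Remark 2:** Simulating critical values requires the maximum of $Z_{jk}-c(\ell)$ over one block or over all blocks. Apply bisection in $\kappa\in[-\log n,\log n]$, drawing each cut uniformly from the middle third of the current bracket. The brackets shrink geometrically. By Theorem 1, the maximum, truncated to this range, is found up to $\delta\le1$ in expected time $O(n\log^4n\,\log(e\delta^{-1}\log n)+\delta^{-1}n\log^3n)$.

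**Remark 3:** Tabulating the rank statistics on $\mathcal I_{app}$ is at least as hard as multiplying two binary matrices with dimensions of order $\sqrt n$. The argument adapts Observation 20 of Duraj et al. (2020).

The coarsest grid has spacing $d\asymp\sqrt n$. A mixed second difference of $S$ on this grid is the contribution of the couples $(a,b)$ with $a$ in one stretch of $d$ indices and $b$ in another. For binary vectors $\xi,\zeta$, give the $i$th entries of these stretches the values $4i+2\xi^{(i)}$ and $4i+3-2\zeta^{(i)}$. The difference is then a known constant minus $2\Delta^r\langle\xi,\zeta\rangle$, where $\Delta$ is the offset between the stretches. There is room for order $\sqrt n$ stretches on each side, and ties within a side may be broken arbitrarily.

Hence, unless such matrices can be multiplied in essentially quadratic time, Theorem 1 solves the full problem faster than the sparse table can be filled in.

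## APPENDIX: PROOFS

We write $L=\log n$. The letter $C$ denotes constants that may change from line to line.

### A.1 PROOF OF THEOREM 1

**The tiles.** Consider a block with smallest length $m$. Its pairs $(j,k)$ are the lattice points of a convex polygon with perimeter $O(n)$, and there are $O(nm)$ of them. The tiles are found by recursively subdividing the dyadic squares that meet both this set and its complement. This visits $O(n/h)$ squares with side $h$. Every tile has $h\le m$. Summing over the tiles of all blocks gives

$$\sum h=O(nL^2),\qquad\sum h^2/m=O(nL).\tag{A.1}$$

Put $g=\sigma\cdot(c+\kappa)$, so that $R-\kappa=(S-g)/\sigma$. By (2.3), $|g''|\le CL\sigma(m)/m^2$. The lengths in a cell vary by less than $2d$, so the chord $\tilde g$ of $g$ over these lengths satisfies

$$|g-\tilde g|\le E_d:=CL\sigma(m)d^2/m^2.\tag{A.2}$$

Since $\sigma$ is increasing,

$$\big|\max_Q(S-g)\big|\le2E\quad\text{implies}\quad\big|\max_QR-\kappa\big|\le2E/\sigma(m).\tag{A.3}$$

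Let $M(Q)$ be the value of $M$ at the largest point of the cell $Q$. Let $N_d(\kappa)$ be the number of cells of the tile with side $d$ and $|M(Q)-\kappa|\le\epsilon_d$.

**Lemma 1.** *The procedure in Table 1 ends with $\mathrm{OUT}=\mathcal U$. After stage $d$ the band has at most $2h/d+N_d(\kappa)$ cells with side $d$.*

*Proof.* Both IN and OUT are upper sets and unions of cells. The inclusions $\mathrm{IN}\subset\mathcal U\subset\mathrm{OUT}$ are preserved at each stage. Indeed, a significant point lies in IN or in a cell that is not labeled "$-$", and every point added to IN dominates a significant point. At $d=1$ there is no label "?", so the final OUT is contained in $\mathcal U$.

A cell $Q=(p,q)$ of the new band dominates a cell labeled "$+$" or "?". Hence $M(Q)\ge\kappa-\epsilon_d$. Suppose that $Q'=(p+i,q+i)$ with $i\ge1$ is also in the new band. If $M(Q)>\kappa+\epsilon_d$, then $R$ exceeds $\kappa+\epsilon_d$ somewhere in a cell $Q''\le Q$. That cell was either in the old IN or labeled "$+$". In both cases $Q'$ belongs to the new IN, a contradiction.

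So on each of the fewer than $2h/d$ diagonals, all cells of the band except the last are counted by $N_d(\kappa)$. ∎

**Lemma 2.** *The density statistic has a classifier with tolerance $\epsilon_d=CLd^2/m^2$ that takes $t_d=CLd$ steps per cell.*

*Proof.* For $d=1$ evaluate $S$ from the cumulative sums $\Sigma_i=x_1+\dots+x_i$. For $d>1$ use the identity

$$(x_k-x_j)S_{jk}=2(\Sigma_{k-1}-\Sigma_j)-(k-j-1)(x_j+x_k).$$

For constants $\beta_0,\beta_1$ it gives

$$(x_k-x_j)\{S_{jk}-\beta_0-\beta_1(k-j)\}=A_j+B_k+(\beta_1+1)\,jx_k+(\beta_1-1)\,kx_j,$$

where $A_j$ and $B_k$ are computable in $O(1)$ steps. For fixed $k$ the right side is an affine function of $(j,x_j,A_j)\in\mathbb R^3$.

The convex hull of $d$ points in $\mathbb R^3$ can be built and preprocessed in $O(d\log d)$ steps, after which any affine function is maximized over it in $O(\log d)$ steps (Preparata and Hong 1977; Dobkin and Kirkpatrick 1990). Since $x_k>x_j$, we can therefore decide in $O(dL)$ steps whether $\max_Q(S-\tilde g)$ exceeds a given number.

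Use "$+$" if this maximum exceeds $E_d$, "$-$" if it does not exceed $-E_d$, and "?" otherwise. The claim follows from (A.2) and (A.3). ∎

For the rank statistics, a *query* consists of an index interval $A$ and a number $z$. It returns

$$\sum_{a\in A}\mathrm{sign}(z-y_a)\qquad\text{and}\qquad\sum_{a\in A}a\,\mathrm{sign}(z-y_a).$$

A range tree with fractional cascading and cumulative sums answers a query in $O(L)$ steps after $O(nL)$ preprocessing (de Berg et al. 2008, chap. 5). One query updates $S_{jk}$ when $j$ or $k$ moves by one. We call a sequence of such moves a *walk*; this is the device behind Mo's algorithm, described by Duraj et al. (2020).

Extend $S$ to all pairs by clipping indices to $[1,n]$ and setting empty sums to zero. Walking from the corner of each visited dyadic square to the corners of its children yields $S_{j_0k_0}$ for all tiles in $O(nL^3)$ steps.

**Lemma 3.** *Each rank statistic has a classifier with tolerance*

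$$\epsilon_d=C\big(Ld^2/m^2+d^2/m^{3/2}\big).$$

*It takes $t_d=CL\min(d,\,mL^2/d)$ steps per cell, plus $O(hL^2)$ steps per tile for all stages together.*

*Proof.* Let $W=(2m)^r$. The weights in (2.2) are at most $W$, and $\sigma(m)\asymp Wm^{3/2}$. On a cell with smallest point $(u_0,v_0)$,

$$|S(u,v)-S(u,v_0)-S(u_0,v)+S(u_0,v_0)|\le Wd^2,\tag{A.4}$$

because the expression inside the absolute value is a sum of $(u-u_0)(v-v_0)$ terms of (2.2). The same expression for $\tilde g$ vanishes.

Suppose we have step functions that approximate $S$ within $CWd^2$ on the left and bottom sides of the cell. Subtract $\tilde g$ from them, maximize along each of the two sides, add the maxima, and subtract the value at the corner. This takes time proportional to the number of pieces of the step functions. By (A.2) and (A.4), the result is within $E=E_d+CWd^2$ of $\max_Q(S-g)$. Compare it with $\pm E$ as in Lemma 2. Then (A.3) gives the stated tolerance.

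We construct the step functions for the left sides; the bottom sides are symmetric. The band is a difference of upper sets. So in each column the left sides of its cells form one vertical segment, which starts at the lowest point of OUT. These starting points descend as $u$ increases. One walk of length at most $3h$ from $(0,0)$ therefore gives the exact value of $S$ at all of them, in $O(hL)$ steps per stage.

If $d\le L\sqrt m$, walk along each segment. This costs $O(dL)$ per cell and is exact, which also settles the case $d=1$.

If $d>L\sqrt m$, let $s$ be the largest power of two not exceeding $d^2/(mL)$. Then $1\le s\le d$. We use quantile summaries of the type introduced by Munro and Paterson (1980). Consider the dyadic index sets

$$B=[k_0+v+1,\ k_0+v+2^t],\qquad 2^t\ge s,\quad 2^t\mid v,\quad v+2^t<h.$$

Sort each $B$ by the values $y_b$ and cut it into consecutive groups of size $s$. For each group record its smallest value and the sum of its indices. With merge sort this takes $O(hL)$ steps per stage. The statistics $S(B)$ of all dyadic sets are computed once per tile by walks, in $O(hL^2)$ steps.

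With $A=[j_0-u_0,\ k_0+v]$ we have

$$S(u_0,v+2^t)-S(u_0,v)=S(B)+\sum_{b\in B}\sum_{a\in A}(b-a)^r\mathrm{sign}(y_b-y_a).$$

Replace each $y_b$ by the smallest value of its group. For a given $a$ this changes signs in at most one group, so the total error is at most $2sW|A|\le4sWm$. The modified double sum needs one query per group.

Do this for all dyadic pieces of a segment that have length at least $s$. The cost is $O(Ld/s)=O(mL^2/d)$ queries per cell. Each multiple of $s$ in the segment is reached from the starting point through $O(L)$ pieces. Between consecutive multiples of $s$, the statistic changes by at most $2sWm$. We obtain a step function with $d/s$ pieces per cell and error $O(LsWm)=O(Wd^2)$. ∎

**Completion of the proof.** Store IN and OUT by their lowest cells in each column. The updates in Table 1 then take time linear in $h/d$ and in the size of the band. By Lemma 1, a stage $d<h$ classifies at most $4(h/d+N_{2d}(\kappa))$ cells. Also $t_d\le CLd$ and $t_d\le2t_{2d}$. So a tile takes

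$$O\Big(hL^2+\sum_dt_dN_d(\kappa)\Big)\tag{A.5}$$

steps. By (A.1) the first terms add up to $O(nL^4)$. Define $\Phi(\kappa)=C\sum_{\text{tiles}}\sum_dt_dN_d(\kappa)$.

Neither $M(Q)$ nor $\epsilon_d$ depends on $\kappa$, so $\int N_d(\kappa)\,d\kappa\le2\epsilon_d(h/d)^2$. For $d$ ranging over the powers of two up to $h$,

$$\sum_dd\le2m,\qquad\sum_d\min(d,mL^2/d)=O(L\sqrt m).$$

Use the first bound for the term $Ld^2/m^2$ of the tolerance, and the second for the term $d^2/m^{3/2}$. Together with (A.1) this gives

$$\sum_{\text{tiles}}\sum_dt_d\,\epsilon_d\,(h/d)^2\le C\sum_{\text{tiles}}L^2h^2/m=O(nL^3).\tag{A.6}$$

This is the bound on $\int\Phi$.

Finally, each minimal interval of $\mathcal D(\kappa)$ is minimal in its tile, and the tiles return $O(nL^2)$ significant intervals altogether. Keep the smallest $k$ for each $j$. One sweep through decreasing $j$ then removes the intervals that are not minimal. ∎

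### A.2 PROOF OF THEOREM 2

By (A.5) and (A.6) it suffices to show that for every cell $Q$, with $\epsilon=\epsilon_d$,

$$\mathbb P(|M(Q)|\le\epsilon)\le CL\epsilon.\tag{A.7}$$

All intervals of the tile contain $[j_0,k_0]$, whose length is $\ell_0\ge m$. They are contained in the largest interval $[j_1,k_1]$ of the tile, whose length is at most $2m$.

**(a)** Let $F_0$ and $F_1$ be the probabilities under $f$ of $(x_{j_0},x_{k_0})$ and $(x_{j_1},x_{k_1})$. Condition on all order statistics with index $\le j_0$ or $\ge k_0$. The remaining $\nu=\ell_0-2$ points are an ordered iid sample from a density bounded by $\sup f/F_0$.

A sum of $\nu$ independent variables with densities bounded by $b$ has a density bounded by $b\sqrt{2/\nu}$ (Bobkov and Chistyakov 2014). So the sum $\Sigma$ of the remaining points has a conditional density of at most $C\sup f/(F_0\sqrt m)$.

Every $R(u,v)$ is an affine function of $\Sigma$ with slope

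$$\frac{2}{\sigma(\ell)(x_k-x_j)}\ge\frac{\inf f}{C\sqrt m\,F_1}.$$

Their maximum $M(Q)$ increases at least at this rate. The conditional probability in (A.7) is therefore at most $CK\epsilon F_1/F_0$. The ratio $F_0/F_1$ has the $\mathrm{Beta}(\ell_0-1,2h-2)$ distribution, or equals 1 if $h=1$. Hence $\mathbb E(F_1/F_0)=(\ell_0+2h-4)/(\ell_0-2)\le4$, and (A.7) follows.

**(b)** Since $\epsilon\ge m^{-3/2}$, we may assume that $\epsilon\le1$ and that $m$ exceeds a large constant. We add a small linear trend to the data:

$$y_i^\theta=y_i+\theta(i-j_0)/m,\qquad i\in[j_1,k_1].$$

Every sign in (2.2) is nondecreasing in $\theta$. Finite Fisher information bounds the squared Hellinger distance between $\varphi$ and its shift by $t$ by $Ct^2$. So the total variation distance between the laws of $y$ and $y^\theta$ is at most $C\theta\sqrt m$.

Choose $\rho>0$ such that $\varphi\ge\rho$ on an interval of length $2\rho$. A fixed fraction of the $\mu_i$ with $i\in[j_0,k_0]$ lie in one interval of length $\rho$. Let $A$ and $B$ be the first and last thirds of these indices. For a constant $\gamma>0$ we have $|A|,|B|\ge\gamma m$, and $b-a\ge\gamma m$ for all $a\in A$, $b\in B$. For $0\le\theta\le\rho/4$, the densities of the $y_i^\theta$ with $i\in A\cup B$ are at least $\rho$ on a common interval $J$ of length $\rho/2$.

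Let $\tau=C_1m^{-2}\log m$ and fix such a $\theta$. We claim that, with probability at least $1-m^{-2}$, the sign of some couple in $A\times B$ flips between $\theta$ and $\theta+\tau$. For this it suffices that $y_b^\theta\in(y_a^\theta-\gamma\tau,\ y_a^\theta)$ for some $a\in A$ and $b\in B$.

Divide $J$ into $m$ equal bins. Each bin contains some $y_a^\theta$ with probability at least $2\gamma'$, for a constant $\gamma'>0$. By the bounded differences inequality, at least $\gamma'm$ bins are occupied, except with probability $\exp(-\gamma'^2m)$. For large $m$ the bins are wider than $\gamma\tau$. Using occupied bins of equal parity, we see that the intervals $(y_a^\theta-\gamma\tau,y_a^\theta)$ then cover a part of $J$ with measure at least $(\gamma'm/2-1)\gamma\tau$. The conditional probability that all $y_b^\theta$ miss this set is at most $\exp(-m^2\tau/C)$. Taking $C_1$ large proves the claim.

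Each such flip raises every $R(u,v)$ by at least $m^{-3/2}/C$. Let $\nu=\lceil C_2\epsilon m^{3/2}\rceil$ with $C_2$ large, and let $\theta^*=\nu\tau$. Then $\theta^*=O(\epsilon m^{-1/2}\log m)$, which is at most $\rho/4$ for large $m$. Except with probability $\nu m^{-2}=O(\epsilon)$, each of the $\nu$ consecutive windows of width $\tau$ contains a flip. In that case $M^{\theta^*}(Q)>M(Q)+2\epsilon$. Therefore

$$\mathbb P(M(Q)\ge-\epsilon)\le\mathbb P(M^{\theta^*}(Q)>\epsilon)+O(\epsilon)\le\mathbb P(M(Q)>\epsilon)+O(\epsilon\log m).$$

This gives (A.7). ∎

### A.3 PROOF OF THEOREM 3

In this proof $g=\sigma c$ and $W=n^r$.

**Step 1: Consequences of the level.** Under the null distribution, $Z_{jk}$ is asymptotically standard normal as $\ell\to\infty$. Since $\alpha<1/2$, there are constants $c_0>0$ and $\ell_1$ such that $c(\ell)\ge c_0$ for all tested $\ell\ge\ell_1$.

Now fix any $\ell_2$. If some ordering of at most $\ell_2$ observations were significant, the null rejection probability would be at least $1-(1-1/\ell_2!)^{\lfloor n/\ell_2\rfloor}$, which tends to 1. Combining these two facts, for every constant $C$ and all large $n$,

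$$\text{no interval with }S\le C\ell^{r+1}\text{ is significant,}\tag{A.8}$$

because such an interval has $Z\le C'\ell^{-1/2}$.

**Step 2: The data.** Let $P=\lceil20L^8\rceil$ and $B=2P+2$. Then $NB/n=O(L^{-3})$. We define $\lceil n/B\rceil$ consecutive *rounds* of $B$ observations each, and use the first $n$ observations as the data.

The first $3N$ rounds are the *left zone*. They are followed by a *core* of $\ell_0=B\lceil n_0/B\rceil$ observations, then by $3N$ rounds that form the *right zone*, and then by the remaining rounds.

A round consists of a low separator, one pair of adjacent observations for each *channel* $i=1,\dots,P$, and a high separator. Each channel has a sign $\omega_i=\pm1$. A pair in one of the zones may be *active*; all other channel pairs are *idle*. With $e_t=t/(100n)$, the pair of channel $i$ in round $t$ has the values

$$\begin{aligned}
&(-4i-e_t,\ \ 4i+e_t)&&\text{if it is idle,}\\
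&(-4i-2-e_t,\ \ 4i+2+e_t)&&\text{if it is active in the left zone,}\\
&(-4i-2-e_t+\omega_i,\ \ 4i+2+e_t+\omega_i)&&\text{if it is active in the right zone.}
\end{aligned}$$

The last observation of round $t$ is $4P+4+e_t$, and the first observation of round $t+1$ is $-(4P+4+e_t)$. We regard these two as a *separator pair*. All values are distinct.

The two values of a pair span a real interval containing 0. Any two of these intervals are nested, with one exception: an active left pair and an active right pair of the same channel *cross*. The four terms of (2.2) that link pairs at positions $(a,a+1)$ and $(b,b+1)$ sum to

- $2r$ for nested pairs, if the outer one is a channel pair;
- $-2r$ for nested pairs, if the outer one is a separator pair;
- $2r+2\omega_i(b-a)^r$ for crossing pairs of channel $i$.

An interval consists of complete pairs and at most two further observations. If it does not meet both zones, it contains no crossing, so $|S|\le C\ell^{r+1}$ with an absolute constant. By (A.8) it is not significant.

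If all channel pairs are idle, adding the contributions for an interval of $\tau=\ell/B$ complete rounds gives

$$S^0(\ell)=\begin{cases}(5P+1)\tau,&r=0,\\ (P\tau)^2-(\tau-1)(2P+1)\tau+(\ell-1)(\ell/2+P\tau),&r=1.\end{cases}$$

This is a polynomial in $\ell$ of degree $r+1$ with bounded coefficients.

From now on, number the rounds of each zone outward from the core. Let $\Xi(t,t')$ be the sum of $\omega_i$ over the channels that are active both in left round $t$ and in right round $t'$. The interval made of the core, $u$ left rounds, and $v$ right rounds has length $\ell=\ell_0+B(u+v)$. For $0\le u,v\le3N$ its statistic is

$$S=S^0(\ell)+W\sum_{t\le u}\sum_{t'\le v}w(t,t')\,\Xi(t,t'),\tag{A.9}$$

where $w(t,t'):=2\{\ell_0+B(t+t'-1)\}^r/W$ lies in $[1/2,2]$ for $1\le t,t'\le3N$.

**Step 3: What the channels can represent.** The *partial sums* of an array are its sums over $t\le u$, $t'\le v$. We use three facts.

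(i) Let $U(u)$ and $V(v)$ be integer sequences that start at 0 and have increments in $\{-1,0,1\}$. Then four channels give a contribution to $\Xi$ with partial sums $U(u)V(v)$. Use one channel for each $(s,s')\in\{-1,1\}^2$. It has sign $ss'$, and it is active on the left where the increment of $U$ is $s$, and on the right where the increment of $V$ is $s'$.

(ii) Let $p_t,q_{t'}\in[-1,1]$ be real. Then $O(L)$ channels give partial sums within $O(L)$ of those of the array $p_tq_{t'}$. To see this, let $U$ and $V$ be the cumulative sums of $p$ and $q$, and write

$$UV=\lfloor U\rfloor\lfloor V\rfloor+\{U\}V+\lfloor U\rfloor\{V\},$$

where braces denote fractional parts. If $U_i$ is the $i$th binary digit of $\{U\}$, then

$$\{U\}V=\sum_{i\le\log_2n}U_i\lfloor2^{-i}V\rfloor+O(L).$$

The term $\lfloor U\rfloor\{V\}$ is expanded in the same way. All the resulting products are of type (i).

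(iii) Let an array $\delta$ have partial sums $\Delta$. The function $w$ is affine in $t+t'$ with slope at most $2B/n$. Summation by parts therefore gives

$$\sum_{t\le u}\sum_{t'\le v}w\,\delta=w(u,v)\Delta(u,v)+O(L^{-3})\max|\Delta|.$$

**Step 4: Matching the critical values.** For $0\le u,v\le3N$ put

$$\chi(u)=\min\Big(\frac uN,\,1,\,3-\frac uN\Big),\qquad\psi(s)=\frac{(g-S^0)(\ell_0+Bs)}{W},$$

and let $G(u,v)=\chi(u)\chi(v)\psi(u+v)$.

On the complex disc $|s|\le n_0/(5B)$ we have $|\ell_0+Bs-n_0|\le n_0/4$ and $|\ell_0+Bs|\le15n/16$. So $\psi$ is analytic there and of size $O(Ln^{3/2})$. For large $n$ the radius of the disc exceeds $6e^2N$. Cauchy's estimate gives

$$\psi(u+v)=\sum_{i,i'\ge0}\psi_{ii'}\Big(\frac u{3N}\Big)^i\Big(\frac v{3N}\Big)^{i'},\qquad|\psi_{ii'}|\le CLn^{3/2}e^{-2(i+i')}.$$

Truncation at $i+i'\le L$ has error $o(1)$. For $i\le L$, the function $\chi(u)(u/3N)^i$ vanishes at 0 and has increments $O(L/N)$. Thus, up to $o(1)$, $G$ is the array of partial sums of a sum of $O(L^2)$ products $p_tq_{t'}$. Each of these products is of size $O(L^3n^{3/2}/N^2)=O(n^{-1/3})$.

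The same expansion writes $1/w(t,t')$ as a sum of $O(L^2)$ products of bounded sequences, up to an error $O(Ln^{-2})$. Multiply the two expansions. We obtain an array $\Xi^*$ that is a sum of $O(L^4)$ products with factors in $[-1,1]$, and for which the partial sums of $w\,\Xi^*$ equal $G+o(1)$.

By (ii), $O(L^5)$ channels reproduce the partial sums of $\Xi^*$ within $O(L^5)$. By (iii), these channels contribute $G(u,v)+O(L^5)$ to the double sum in (A.9).

**Step 5: Encoding the vectors.** Define

$$H(u,v)=\begin{cases}1-2\langle\xi_{u-N},\zeta_{v-N}\rangle&\text{if }N\le u,v\le2N,\\0&\text{otherwise.}\end{cases}$$

This is a sum of $2D+1$ products of type (i). We represent $\Gamma=\lceil L^6\rceil$ copies of it. Together with Step 4 this uses at most $P$ channels, and the others stay idle. Since $|H|=O(L^2)$, fact (iii) shows that the new channels contribute $\Gamma wH+O(L^5)$. Hence (A.9) becomes

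$$S-g(\ell)=-\{1-\chi(u)\chi(v)\}(g-S^0)(\ell)+W\Gamma\,w(u,v)H(u,v)+O(WL^5).\tag{A.10}$$

If $N\le u,v\le2N$, the first term vanishes and $|H|\ge1$. The interval is then significant exactly when $\langle\xi_{u-N},\zeta_{v-N}\rangle=0$.

For the other $u,v\le3N$ we have $H=0$ and $1-\chi(u)\chi(v)\ge1/N$. Step 1 gives $g-S^0\ge Wn^{3/2}/C$, so (A.10) is negative.

A union of rounds that extends beyond the right zone has the same crossings as for $v=3N$, where $G=H=0$. Its statistic is $O(Wn)$, and it is not significant by (A.8).

**Step 6: Intervals that cut a round.** Let $I$ meet both zones, and suppose it is not a union of rounds. Its length is at least $n/4$. Let $I'$ be the smallest union of rounds containing $I$. We claim that

$$S(I)\le S(I')-Wn/50.\tag{A.11}$$

Completing a round at the right end adds three kinds of observations.

- There may be one upper half of a channel pair. It lies above or between the two values of each earlier complete pair, so it contributes at least $-CW$.
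- There are at most $P$ complete channel pairs. Each crosses at most $3N$ pairs, so together they contribute at least $-CBNW=-o(Wn)$.
- There is one high separator. It exceeds all but $O(n/B)$ of the earlier observations. So it contributes at least $\sum_{1\le i<n/4}i^r-O(Wn/B)\ge Wn/40$.

Completing a round at the left end is symmetric, with a lower half and a low separator. This proves (A.11).

If $I'$ extends beyond the right zone, then $S(I)\le S(I')=O(Wn)$ and (A.8) applies. Otherwise (A.10) gives $S(I')\le g(|I'|)+O(WL^6)$, while $g(|I'|)-g(|I|)=O(BWL\sqrt n)$. By (A.11), $I$ is not significant.

Thus $\mathcal D(0)\ne\emptyset$ exactly when an orthogonal pair exists. The construction uses power series of order $O(L)$ and $L^{O(1)}$ sequences of length $3N$. Rounding the coefficients and sequences to a sufficiently large multiple of $L$ binary digits changes (A.10) by only $O(W)$. The transformation therefore takes time $nL^{O(1)}$. ∎
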